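# Classifying Conjunctive Queries over DL-Lite Knowledge Bases under Fixed-Cost Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the data complexity of certain answers over weighted DL-Lite knowledge bases when the cost bound $k$ is fixed. Bienvenu and Manière showed that instance queries are then first-order rewritable, whereas a particular acyclic conjunctive query is coNP-hard. We locate the boundary between these two results, classifying Boolean conjunctive queries without individuals by their worst case over core and Horn TBoxes. Our first lower bound states that *every* query that is not equivalent to an acyclic one is coNP-hard for some $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox and all $k\ge3$. For self-join-free queries and $k\ge 3$, we obtain a complete syntactic classification. Without role inclusions, acyclic queries are in AC⁰ and all others are coNP-complete. With role inclusions, the acyclic queries split into AC⁰, NL-complete and coNP-complete cases. Finally, for queries with arbitrary self-joins but no loops or parallel atoms, we prove a decidable P/coNP dichotomy for the worst case over TBoxes with role inclusions and over fixed bounds, and show that the AC⁰ cases can also be recognized.

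## 1 Introduction

The DL-Lite family owes its place in ontology-mediated query answering to first-order (FO) rewritability. In its core and Horn dialects, every conjunctive query (CQ) can be answered in AC⁰ in data complexity (Artale et al. 2009). This guarantee is of little use when the knowledge base is inconsistent. The cost-based semantics of Bienvenu, Bourgaux, and Jean (2024) handles inconsistency by charging a weight for each violation of an axiom or assertion. A query is certain for a bound $k$ if it holds in all interpretations of cost at most $k$.

Bienvenu and Manière (2025), cited below as (BM 2025), investigated how much of the tractability of DL-Lite survives. For fixed $k$, they proved that instance queries remain in AC⁰, even for $\text{DL-Lite}^{\mathcal H}_{\rm bool}$ (their Theorem 8). They also gave a connected acyclic CQ with 80 atoms that is coNP-hard for $\text{DL-Lite}_{\rm core}$ and $k=1$ (their Theorem 7). These results leave open which queries with more than one atom can be rewritten.

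We take up this question for the core and Horn dialects, where any hardness is due to the costs. Table 1 gives the answer for self-join-free queries.

- Section 3 contains the lower bounds. Each applies to every query of a given shape and needs just one axiom of finite weight. In particular, every query whose core has a cycle is coNP-hard for $k\ge 3$.
- Section 4 gives matching upper bounds. Without role inclusions, FO-rewritability extends from instance queries to all acyclic queries that repeat no role name. The repeated roles in the hard query of (BM 2025) are therefore unavoidable.
- Section 5 treats queries with self-joins but without loops or parallel atoms. Their worst case is determined by finitely many constraint satisfaction problems (CSPs) that can be computed from the query.

| Self-join-free query | $\text{DL-Lite}_{\rm core}$ / $\text{DL-Lite}_{\rm horn}$ | $\text{DL-Lite}^{\mathcal H}_{\rm core}$ / $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ |
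|---|---|---|
| acyclic, span $\le2$ | in AC⁰ (Thm. 3) | in AC⁰ (Thm. 4) |
| acyclic, span $3$ | in AC⁰ (Thm. 3) | NL-complete (Thms. 2, 4) |
| acyclic, span $\ge4$ | in AC⁰ (Thm. 3) | coNP-complete (Thm. 2) |
| cyclic | coNP-complete (Thm. 1) | coNP-complete (Thm. 1) |

*Table 1: Worst-case data complexity over weighted TBoxes, for each Boolean query without individuals in the row and each fixed $k\ge3$. The span, defined in Section 2, is a variant of the diameter. Upper bounds hold for all $k$. Membership in coNP is from (BM 2025, Theorem 1).*

Classifications exist in neighbouring settings. Lutz, Seylan, and Wolter (2019) study closed predicates, Gerasimova et al. (2022) classify path queries under a covering axiom, and Calvanese et al. (2020) examine how query shape affects counting. Self-join-freeness is a customary assumption in consistent query answering (Koutris and Wijsen 2017). In our setting the TBox has no disjunction and only a constant number of elements can be exceptional. We know of no earlier classification of queries for this case.

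## 2 Preliminaries

**Knowledge bases.** A *role* is a role name or its inverse, and $r^-(a,b)$ stands for $r(b,a)$. For a set $\rho$ of roles, let $\rho^-=\{r^-\mid r\in\rho\}$ and $\rho(a,b)=\{r(a,b)\mid r\in\rho\}$. A *basic concept* is a concept name or has the form $\exists r$.

A $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ TBox is a finite set of role inclusions (RIs) $r\sqsubseteq s$ and concept inclusions (CIs)
$$B_1\sqcap\dots\sqcap B_n\sqsubseteq B\qquad\text{or}\qquad B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot,$$
with $n\ge1$ and $B,B_i$ basic. The core dialect requires $n=1$ in the first form and $n\le2$ in the second. Dialects without the superscript $\mathcal H$ have no RIs. An ABox is a finite nonempty set of assertions $A(a)$ and $r(a,b)$. Individuals are interpreted as themselves.

**Cost-based semantics.** Each axiom and assertion has a weight in $\mathbb N_{>0}\cup\{\infty\}$, and is *hard* if the weight is $\infty$. An interpretation pays the weight of a CI for each element violating it, the weight of an RI for each pair violating it, and the weight of each assertion it falsifies. The total is its *cost*.

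For a fixed weighted TBox $\mathcal T$, query $q$ and integer $k$, the problem $\mathrm{CQA}^k_c(\mathcal T,q)$ takes a weighted ABox and asks whether all interpretations of cost at most $k$ satisfy $q$. A *countermodel* is an interpretation of cost at most $k$ that does not satisfy $q$. As in (BM 2025), FO-rewritings access the weights of assertions through predicates for the values $1,\dots,k$ and "more than $k$".

**Queries.** A *query* is a Boolean CQ without individuals, viewed as a nonempty set of atoms. Remark 1 extends the upper bounds to CQs with individuals.

The *graph* of a query joins two distinct variables if they share an atom, and the query is *acyclic* if this graph is a forest. An acyclic query may thus contain *loops* $r(x,x)$, and *parallel atoms*, that is, several atoms on the same two variables. A query with neither is *simple*. For adjacent $x,y$, let $\rho_{xy}=\{r\mid r(x,y)\in q\}$. Let $\alpha_x$ be the set of concept atoms and loops on $x$. When the graph is a rooted tree, $q_x$ denotes the subquery on $x$ and its descendants.

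A query is *role-distinct* if no role name occurs twice, and *self-join-free* if no concept name occurs twice either. It is a *core* if all its endomorphisms are automorphisms. Every query is equivalent to a subquery that is a core. The core of a role-distinct query retains all role atoms.

A variable is *dangling* if it has exactly one occurrence, and this occurrence is in a role atom. Such an atom merely expresses a basic concept $\exists r$. The *span* of an acyclic query is the largest number of edges on a path that avoids dangling variables, or 0 if there is no such path.

**Example 1.** The query $A(x_0),r_1(x_0,x_1),\dots,r_n(x_{n-1},x_n),B(x_n)$ has span $n$. Without RIs it is always in AC⁰. With RIs and $k\ge3$, its worst case is in AC⁰ for $n\le2$, NL-complete for $n=3$, and coNP-complete for $n\ge4$. The triangle $r(x,y),s(y,z),t(x,z)$ is coNP-hard already for a $\text{DL-Lite}_{\rm core}$ TBox.

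## 3 Lower Bounds

We prove the following two theorems. In both, one axiom has weight 1, and all other axioms and all assertions are hard.

**Theorem 1.** *Let $q$ be a query whose core is not acyclic. There is a weighted $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox $\mathcal T$ such that $\mathrm{CQA}^k_c(\mathcal T,q)$ is coNP-hard for every $k\ge3$. If $q$ is role-distinct, $\mathcal T$ can be chosen in $\text{DL-Lite}_{\rm core}$.*

**Theorem 2.** *Let $q$ be an acyclic self-join-free query of span at least 3. There is a weighted $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox $\mathcal T$ such that, for every $k\ge3$, $\mathrm{CQA}^k_c(\mathcal T,q)$ is NL-hard if the span is 3 and coNP-hard otherwise.*

### 3.1 Choosing among Violations

A cost bound can limit the size of a concept, so that an existential restriction becomes a choice among a few individuals. This idea occurs in the lower bounds of Bienvenu, Bourgaux, and Jean (2024) and (BM 2025), and for counting queries in Kostylev and Reutter (2015). We isolate it in a form that works for any query.

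A *choice problem* for $q$ is given by a finite set $Z$ of individuals, called *targets*, and a finite set of *menus* $m=(\rho_m,S_m)$. Here $\rho_m$ is a set of roles over the names of $q$, and $\emptyset\ne S_m\subseteq Z$. An instance consists of a set $\mathcal B$ of assertions over the names of $q$ and a set of *demands* $(a,m)$, with $a$ an individual.

An *outcome* is obtained from $\mathcal B$ by choosing, for each demand $(a,m)$, some $z\in S_m$ and adding $\rho_m(a,z)$. The instance is *positive* if some outcome does not satisfy $q$.

**Lemma 1.** *For each choice problem there is a weighted $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox $\mathcal T$ such that the problem AC⁰-reduces to the complement of $\mathrm{CQA}^k_c(\mathcal T,q)$ for every $k\ge|Z|$. No RIs are needed if every menu has the form $(\{r_m\},Z)$ and we consider only instances in whose outcomes all $r_m$-successors belong to $Z$.*

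*Proof.* Take fresh names $V$, $\mathit{Ask}_m$, $\mathit{Out}_m$ and $p_m$. The TBox contains $V\sqsubseteq\bot$ with weight 1 and, for each menu $m$, the hard axioms
$$\mathit{Ask}_m\sqsubseteq\exists p_m,\qquad \exists p_m^-\sqsubseteq V,\qquad \exists p_m^-\sqcap \mathit{Out}_m\sqsubseteq\bot,\qquad p_m\sqsubseteq r\quad(r\in\rho_m).$$
Pad $Z$ with fresh individuals to a set $Z'$ of size $k$. The ABox consists of $\mathcal B$, the assertions $V(z)$ for $z\in Z'$ and $\mathit{Out}_m(z)$ for $z\in Z'\setminus S_m$, and $\mathit{Ask}_m(a)$ for each demand $(a,m)$. All are hard.

An interpretation of cost at most $k$ interprets $V$ as exactly $Z'$. For each demand $(a,m)$, the individual $a$ therefore has a $p_m$-successor in $S_m$, so the interpretation contains an outcome. Conversely, extend an outcome by the remaining assertions and interpret $p_m$ by the chosen pairs. The result has cost $k$, and satisfies $q$ only if the outcome does.

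For the last claim, use $r_m$ in place of $p_m$ and omit the RIs. The assumption ensures that the axioms on $\exists r_m^-$ hold in every extended outcome. ∎

These knowledge bases have optimal cost exactly $k$. Theorems 1 and 2 thus also hold under the optimal-cost certain semantics, on inputs of optimal cost 3.

### 3.2 Cyclic Queries

We reduce from the following NP-complete problem (Kratochvíl 1993): given a bipartite graph with sides $X,Y$ and a partial map from its vertices to $\{1,2,3\}$, decide whether the map extends to a proper 3-colouring. To neutralize self-joins, we build instances that map homomorphically to the query, a familiar device for cores (see, e.g., Grohe 2007).

*Proof of Theorem 1.* We may assume that $q$ is a core. Choose a cycle $z,x_1,\dots,x_n$ in its graph, with $n\ge2$, and atoms $r(x_1,z)$ and $s(x_n,z)$, where $r,s$ may be inverse roles. The targets are $Z=\{z_1,z_2,z_3\}$, and the menus are $(\{r\},Z)$ and $(\{s\},Z)$.

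Given a partially coloured bipartite graph, associate pairwise disjoint sets of individuals with the variables:
$$\Delta_z=Z,\qquad \Delta_{x_1}=X,\qquad \Delta_{x_i}=Y\times\{i\}\ \ (2\le i\le n),$$
and $\Delta_v=\{v\}$ for all other $v$. The set $\mathcal B$ asserts $\alpha_v$ of each element of $\Delta_v$. For each atom $t(v,v')$ with $v\ne v'$, it contains $t(d,d')$ for all $d\in\Delta_v$ and $d'\in\Delta_{v'}$, subject to three restrictions:

1. Atoms on $\{x_1,x_2\}$ join $a$ and $(b,2)$ only if $ab$ is an edge.
2. For $2\le i<n$, atoms on $\{x_i,x_{i+1}\}$ join $(b,i)$ and $(b',i+1)$ only if $b=b'$.
3. The assertion $r(a,z_j)$ is included only if $a$ is precoloured $j$, and $s((b,n),z_j)$ only if $b$ is precoloured $j$.

Each uncoloured $a\in X$ gets a demand with the first menu. For each uncoloured $b\in Y$, the individual $(b,n)$ gets a demand with the second. Outcomes then correspond to total extensions of the partial colouring. We claim that an outcome satisfies $q$ iff its colouring has a monochromatic edge.

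If both ends of an edge $ab$ have colour $j$, then $z\mapsto z_j$, $x_1\mapsto a$, $x_i\mapsto(b,i)$ for $i\geq 2$, and $v\mapsto v$ otherwise is a match.

Conversely, let $h$ be a match. The map $\pi$ sending each $\Delta_v$ to $v$ is a homomorphism from the outcome to $q$. Since $q$ is a core, $\pi\circ h$ is an automorphism. Hence $g=h\circ(\pi\circ h)^{-1}$ is a match with $g(v)\in\Delta_v$ for all $v$. By restrictions 1 and 2, we have $g(x_1)=a$ and $g(x_n)=(b,n)$ for some edge $ab$. If $g(z)=z_j$, the two chosen atoms show that $a$ and $b$ both have colour $j$. This proves the claim, and Lemma 1 gives coNP-hardness.

If $q$ is role-distinct, the names of $r$ and $s$ are different and occur only in the chosen atoms. All $r$- and $s$-successors in an outcome then lie in $Z$, so no RIs are needed. ∎

### 3.3 Acyclic Queries

With RIs, one existential witness can serve several atoms of the query. The choice of target then decides which of several branches becomes true. The coNP-hardness proof combines this with an encoding of clauses in the spirit of Schaerf (1993).

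*Proof of Theorem 2.* Choose a path of non-dangling variables: $y_1,y_2,x,y_3,y_4$ if the span is at least 4, and $y_2,x,y_3,y_4$ if it is 3. In the second case, omit everything with index 1 below. The components of $q$ not containing this path share no name with the one that does. We add a copy of them to every instance, and may thus assume that $q$ is connected.

Root $q$ at $x$. Let $\rho_i$ be the set of roles leading from the parent of $y_i$ to $y_i$, and choose $r_i\in\rho_i$. For an interior variable $v$ of the path, let $\mathrm{side}(v)$ be the component of $v$ once the atoms on the edges of the path are deleted.

We use at most three targets, $z_1$, $z_2=z_3$ and $z_4$. Every instance contains, for each $i$, a copy of $q_{y_i}$ in which $y_i$ is replaced by $z_i$ and the other variables by fresh individuals. The rest of an instance is built from individuals called *nodes*:

- For each interior $v$, each node takes the place of $v$ in a fresh copy of $\mathrm{side}(v)$.
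- A *left edge* from node $a$ to node $b$ consists of the assertions $\rho_2(a,b)$, and a *right edge* of $\rho_3(a,b)$. Left edges are used only when the span is at least 4.
- A node $a$ may be given a nonempty set $J$ of indices, its *options*, with $\{2,3\}\not\subseteq J$. We then assert $(\rho_j\setminus\{r_j\})(a,z_j)$ for all $j\in J$, and give $a$ a demand with menu $(\{r_j\mid j\in J\},\{z_j\mid j\in J\})$.

The targets $z_j$ with $j\in J$ are distinct. We say that $a$ *selects* $j\in J$ in an outcome if $z_j$ is chosen for its demand.

**Claim.** *A node $a$ selects $i$ iff there is a target $z$ such that the outcome contains $\rho_i(a,z)$ and has a match of $q_{y_i}$ with $y_i\mapsto z$.*

If $a$ selects $i$, take $z=z_i$. Conversely, $r_i(a,z)$ can only come from the demand of $a$. So $i$ is an option of $a$ and $z$ is the chosen target, and it remains to show that $z=z_i$. As $y_i$ is not dangling, there are two cases. If $\rho_i$ contains a second role, then $z_i$ is the only target that $a$ reaches by that role. Otherwise $y_i$ occurs in an atom of $q_{y_i}$. By self-join-freeness, $z_i$ is the only target that occupies the position of $y_i$ in an assertion with the name of this atom. The claim follows.

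Call a node *left-active* if it selects 2 or has a left edge to a node selecting 1. Call it *right-active* if it selects 3 or has a right edge to a node selecting 4. Only nodes have $r_3$-successors, so any match sends $x$ to a node. Nodes satisfy all side queries. Their $r_2$- and $r_3$-successors are nodes or targets, and their $r_1$- and $r_4$-successors are targets. The claim therefore gives:

> An outcome satisfies $q$ iff some node is both left-active and right-active.

*Span 3.* Given a directed graph with vertices $s\ne t$, make each vertex a node and each arc a right edge. Give $s$ the options $\{2\}$, give $t$ the options $\{4\}$, and give all other vertices $\{2,4\}$. An outcome avoids $q$ iff the set of nodes selecting 2 is closed under arcs. Such an outcome exists iff $t$ is not reachable from $s$. By Lemma 1, entailment is NL-hard.

*Span at least 4.* Consider satisfiability for clauses of the forms $p\vee p'\vee\neg p''$ and $\neg p\vee\neg p'\vee p''$, where $p,p',p''$ are variables or the constants $\top,\bot$. This problem is NP-hard: the clauses $p\vee\bar p\vee\neg\top$ and $\neg p\vee\neg\bar p\vee\bot$ define a complement $\bar p$ of each variable, after which any 3-clause can be written in the first form.

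Each variable becomes a node with options $\{1,4\}$, where 1 means true and 4 means false. The constants $\top$ and $\bot$ become nodes with options $\{1\}$ and $\{4\}$. A *guard* for $(a,b)$ is a fresh node without options that has a left edge to $a$ and a right edge to $b$. It forbids that $a$ selects 1 while $b$ selects 4.

- For $p\vee p'\vee\neg p''$, add a node $e$ with options $\{1,2,4\}$, a guard for $(e,p)$, a right edge from $e$ to $p'$, and a guard for $(p'',e)$.
- For $\neg p\vee\neg p'\vee p''$, add a node $e$ with options $\{4,3,1\}$, a guard for $(p,e)$, a left edge from $e$ to $p'$, and a guard for $(e,p'')$.

In both cases, $e$ can select its first, second or third listed option without creating a match exactly when the first, second or third literal is true. The instance is thus positive iff the formula is satisfiable, and Lemma 1 applies. ∎

## 4 Positive Results for Acyclic Queries

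We now show that the self-join-free queries escaping Theorems 1 and 2 are FO-rewritable, and that NL is the right bound for span 3.

Given $\mathcal T$, a role set $\rho$ is *closed* if, for every RI $r\sqsubseteq s$ of $\mathcal T$ regardless of weight, $r\in\rho$ implies $s\in\rho$ and $r^-\in\rho$ implies $s^-\in\rho$. We write $\mathrm{cl}(\rho)$ for the least closed superset of $\rho$, and $\mathrm{cl}(r)$ for $\mathrm{cl}(\{r\})$. We say that $\mathcal T$ *separates* $q$ if, for each role $r$, there is at most one variable $x$ such that $\mathrm{cl}(r)$ meets some $\rho_{xy}$.

**Theorem 3.** *Let $q$ be acyclic and let $\mathcal T$ be a weighted $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ TBox that separates $q$. For every $k$, $\mathrm{CQA}^k_c(\mathcal T,q)$ is FO-rewritable, hence in AC⁰. This applies in particular if $q$ is acyclic and role-distinct and $\mathcal T$ has no RIs.*

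**Theorem 4.** *Let $q$ be acyclic, possibly with self-joins, and let $\mathcal T$ be a weighted $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ TBox. For every $k$, $\mathrm{CQA}^k_c(\mathcal T,q)$ is FO-rewritable if $q$ has span at most 2, and in NL if $q$ has span 3.*

A query is certain iff each of its components is, so we assume that $q$ is connected. Let $\Sigma$ be the set of names in $\mathcal T$ and $q$. Assertions over other names can be satisfied at no cost and are ignored. A *type* is a set of basic concepts over $\Sigma$. In an interpretation $\mathcal I$, we write $\mathrm{tp}(d)$ for the type of $d$ and $\mathrm{rl}(d,e)$ for the set of roles over $\Sigma$ that contain $(d,e)$.

We first express the failure of $q$ by a colouring, then reduce the search for a countermodel to list colouring, and finally analyse the lists.

### 4.1 Colourings that Refute the Query

A *palette* for $q$ consists of a finite set $C$ of colours, sets $U(t,\lambda)\subseteq C$ for types $t$ and role sets $\lambda$, and relations $E(\rho)\subseteq C^2$ for role sets $\rho$, such that:

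- $U$ and $E$ can only shrink as their arguments grow;
- $E(\emptyset)=C^2$ and $E(\rho^-)=E(\rho)^{-1}$;
- $\mathcal I\not\models q$ iff $\mathcal I$ has a *colouring*, that is, a map $\chi:\Delta^{\mathcal I}\to C$ with $\chi(d)\in U(\mathrm{tp}(d),\mathrm{rl}(d,d))$ and $(\chi(d),\chi(e))\in E(\mathrm{rl}(d,e))$ for all $d,e$, possibly equal.

The *standard palette* adapts the duals of trees constructed by Nešetřil and Tardif (2005). Let $N[x]$ consist of $x$ and its neighbours. The colours are the functions $f$ on variables with $f(x)\in N[x]$. Intuitively, $f(x)$ points to the reason why $x$ cannot be matched here.

- $U(t,\lambda)$ contains $f$ iff $\alpha_x$ *fails* for $(t,\lambda)$ whenever $f(x)=x$. Failing means that $\alpha_x$ contains some $A(x)$ with $A\notin t$ or some $r(x,x)$ with $r\notin\lambda$.
- $E(\rho)$ contains $(f,g)$ iff there are no adjacent $x,y$ with $\rho_{xy}\subseteq\rho$, $f(x)=y$ and $g(y)=x$.

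The next lemma shows that this is a palette, and will also yield the rewriting. Root $q$ arbitrarily. Let $X$ be a set equipped with role sets $\sigma(d,e)=\sigma(e,d)^-$ and sets $L_x(d)\subseteq N[x]$, for $d,e\in X$. Working from the leaves up, call $d$ *$x$-stuck* if $x\notin L_x(d)$ and, for each child $y$ of $x$ in $L_x(d)$, some $y$-stuck $e$ satisfies $\rho_{xy}\subseteq\sigma(d,e)$.

**Lemma 2.** *The following are equivalent.*

1. *There are $f_d\in\prod_xL_x(d)$, for $d\in X$, with $(f_d,f_e)\in E(\sigma(d,e))$ for all $d,e$.*
2. *Whenever $d$ is $x$-stuck, $x$ has a parent and this parent belongs to $L_x(d)$.*

*Proof.* Assume (1). We show by induction from the leaves that $f_d(x)$ is the parent of $x$ whenever $d$ is $x$-stuck. It cannot be $x$. If it were a child $y$, there would be a $y$-stuck $e$ with $\rho_{xy}\subseteq\sigma(d,e)$. By induction $f_e(y)=x$, contradicting $(f_d,f_e)\in E(\sigma(d,e))$.

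Assume (2). If $d$ is $x$-stuck, let $f_d(x)$ be the parent of $x$. Otherwise $L_x(d)$ contains $x$, or a child $y$ for which no $y$-stuck $e$ satisfies $\rho_{xy}\subseteq\sigma(d,e)$. Let $f_d(x)$ be such a variable. Suppose now that $f_d(x)=y$ and $f_e(y)=x$, where by symmetry $y$ is a child of $x$. Then $e$ is $y$-stuck, so $\rho_{xy}\not\subseteq\sigma(d,e)$. ∎

Apply the lemma to an interpretation with $\sigma=\mathrm{rl}$, letting $L_x(d)$ be $N[x]\setminus\{x\}$ if $\alpha_x$ holds at $d$, and $N[x]$ otherwise. Then $d$ is $x$-stuck iff $q_x$ has a match with $x\mapsto d$. So (2) says that $q$ fails and (1) says that a colouring exists. The other two properties of a palette are immediate.

### 4.2 From Countermodels to List Colouring

Fix any palette for $q$. Like the strategies of (BM 2025), the frames defined next describe a bounded part of a countermodel that contains all violations. They additionally record colours.

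A *state* is a pair $(t,f)$ of a type and a colour. A role set $\rho$ *links* $(t,f)$ to $(t',f')$ if $(f,f')\in E(\rho)$ and, for all $r\in\rho$, we have $\exists r\in t$ and $\exists r^-\in t'$. A type is *clean* if it satisfies all CIs of $\mathcal T$, read as propositional implications.

A *frame* consists of:

- a set $K$ of at most $2k$ elements;
- a state $s_c=(t_c,f_c)$ for each $c\in K$, and role sets $\rho_{cc'}=\rho_{c'c}^-$ for $c,c'\in K$;
- a set $P$ of *profiles*, where a profile is a state together with a family $(\rho_c)_{c\in K}$ of role sets.

A profile $((t,f),(\rho_c)_c)$, whether or not it belongs to $P$, is *supported* if:

- **(S1)** $t$ is clean, $f\in U(t,\emptyset)$, and each $\rho_c$ is closed and links $(t,f)$ to $s_c$;
- **(S2)** for each $\exists r\in t$, either $r\in\rho_c$ for some $c$, or $\mathrm{cl}(r)$ links $(t,f)$ to the state of a profile in $P$.

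The frame is *coherent* if all profiles in $P$ are supported and, for all $c\in K$:

- **(C1)** $f_c\in U(t_c,\rho_{cc})$, and $\rho_{cc'}$ links $s_c$ to $s_{c'}$ for all $c'\in K$;
- **(C2)** for each $\exists r\in t_c$, either $r\in\rho_{cc'}$ for some $c'$, or $r^-\in\rho_c$ in some profile of $P$.

A *placement* in a weighted ABox $\mathcal A$ identifies some elements of $K$ with distinct individuals. The remaining individuals are *ordinary*. The *charge* of a placed frame is the total weight of the violations it describes. These are the CIs falsified by each $t_c$, the RIs falsified by each $\rho_{cc'}$, and the assertions $A(c)$ with $A\notin t_c$ and $r(c,c')$ with $r\notin\rho_{cc'}$.

Let $a$ be ordinary. Put $\sigma(a,b)=\mathrm{cl}(\{r\mid r(a,b)\in\mathcal A\})$, which is empty if $b$ is an unplaced element of $K$. Let $t_a$ be the least type that contains the basic concepts true of $a$ in $\mathcal A$, satisfies the CIs without $\bot$, and contains $\exists s$ whenever it contains $\exists r$ and $s\in\mathrm{cl}(r)$. The *list* of $a$ is
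$$L(a)=\{f\in U(t_a,\sigma(a,a))\mid\text{some supported profile }((t_a,f),(\rho_c)_c)\text{ has }\sigma(a,c)\subseteq\rho_c\text{ for all }c\}.$$
A *solution* picks $f_a\in L(a)$ for each ordinary $a$ so that $(f_a,f_b)\in E(\sigma(a,b))$ for all ordinary $a,b$.

**Lemma 3.** *There is a countermodel iff some coherent frame has a placement of charge at most $k$ that admits a solution.*

*Proof.* (⇒) Let $\mathcal I$ be a countermodel with colouring $\chi$, and let $K$ be the set of elements involved in violations. There are at most $k$ violations, so $|K|\le2k$. Give each element $d$ the state $(\mathrm{tp}(d),\chi(d))$, and put $\rho_{cc'}=\mathrm{rl}(c,c')$. Let $P$ contain, for each $d\notin K$, the state of $d$ together with $(\mathrm{rl}(d,c))_c$.

For $d\notin K$, the type $\mathrm{tp}(d)$ is clean and every $\mathrm{rl}(d,e)$ is closed. This gives (S1). If $d$ has an $r$-successor $e\notin K$, then $\mathrm{cl}(r)\subseteq\mathrm{rl}(d,e)$ links their states, which gives (S2). Conditions (C1) and (C2) are read off $\mathcal I$. When the individuals in $K$ are placed as themselves, the charge equals the cost of $\mathcal I$.

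An ordinary $a$ is involved in no violation, so $t_a\subseteq\mathrm{tp}(a)$ and $\sigma(a,b)\subseteq\mathrm{rl}(a,b)$ for all $b$. In particular, $t_a$ is clean. Put
$$\rho_c=\{r\in\mathrm{rl}(a,c)\mid\exists r\in t_a\}.$$
This set is closed, contains $\sigma(a,c)$, and links $(t_a,\chi(a))$ to $s_c$. For $\exists r\in t_a$, any $r$-successor of $a$ in $\mathcal I$ witnesses (S2). Hence $\chi(a)\in L(a)$, and $\chi$ is a solution.

(⇐) Start with $K$, the ordinary individuals, and one fresh element for each profile in $P$. Give each ordinary $a$ a profile witnessing $f_a\in L(a)$. Set $\mathrm{rl}(c,c')=\rho_{cc'}$ on $K$, and $\mathrm{rl}(a,b)=\sigma(a,b)$ on ordinary individuals.

For each element $d\notin K$, set $\mathrm{rl}(d,c)=\rho_c$ according to its profile. For each $\exists r$ in its type that relies on the second alternative of (S2), add a fresh element $e$ with the profile given there, and set $\mathrm{rl}(d,e)=\mathrm{cl}(r)$. Treat the new elements in the same way, indefinitely. Finally, interpret concept names according to the declared types.

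Every edge links the states of its ends, so no element satisfies an undeclared $\exists r$. By (S2) and (C2), it satisfies all declared ones. Each element thus has exactly its declared type, and the declared colours form a colouring. Hence $q$ fails.

Outside $K$ all types are clean, and each pair with an end outside $K$ carries a closed role set. All assertions that mention an ordinary individual hold. The cost is therefore the charge, which is at most $k$. ∎

The data in Lemma 3 are FO-definable. There are finitely many frames, independently of $\mathcal A$. A placement is chosen by at most $2k$ existential quantifiers, and its charge depends only on the assertions among the chosen individuals. The type $t_a$ is determined by the basic concepts true of $a$ in $\mathcal A$, and $L(a)$ is determined by $t_a$, $\sigma(a,a)$ and the sets $\sigma(a,c)$. It remains to decide whether a solution exists.

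### 4.3 Solving the List Colouring Problem

Both proofs use the standard palette.

*Proof of Theorem 3.* We show that each $L(a)$ is the product of its projections $L_x(a)=\{f(x)\mid f\in L(a)\}$. By Lemma 2, the existence of a solution is then an FO condition, since being $x$-stuck is defined by a recursion over the fixed tree $q$.

For each variable $x$, take any $f^x\in L(a)$, witnessed by role sets $\rho^x_c$. Define $f(x)=f^x(x)$. We must show that $f\in L(a)$. Membership in $U$ is checked coordinate by coordinate, so it holds for $f$.

For a role $r$, let $o(r)$ be the variable $x$ such that $\mathrm{cl}(r)$ meets some $\rho_{xy}$, or an arbitrary variable if there is none. Put
$$\rho_c=\bigcup\{\mathrm{cl}(r)\mid r\in\rho_c^{o(r)}\}.$$
This set is closed. It contains $\sigma(a,c)$ because every $\rho^x_c$ does. It is contained in $\bigcup_x\rho^x_c$, so it meets the conditions on types in the definition of linking.

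By separation, $\rho_c\cap\rho_{xy}\subseteq\rho^x_c$ for all adjacent $x,y$. If we had $\rho_{xy}\subseteq\rho_c$, $f(x)=y$ and $f_c(y)=x$, it would follow that $(f^x,f_c)\notin E(\rho^x_c)$, which is false. So $(f,f_c)\in E(\rho_c)$, and (S1) holds.

For (S2), let $\exists r\in t_a$ and $x=o(r)$. If $r\in\rho^x_c$ for some $c$, then $r\in\rho_c$. Otherwise $\mathrm{cl}(r)$ links $(t_a,f^x)$ to the state of a profile in $P$. By separation, membership in $E(\mathrm{cl}(r))$ depends on the first colour only through its value at $x$. Hence $\mathrm{cl}(r)$ also links $(t_a,f)$ to that state. ∎

*Proof of Theorem 4.* If $q$ is a single role atom, leave it unchanged. Otherwise each dangling $y$ occurs in an atom $r(x,y)$ with $x$ not dangling. Replace this atom by $A_r(x)$, with $A_r$ fresh, and add the hard axiom $\exists r\sqsubseteq A_r$. A countermodel for the new problem is one for the old problem. For the converse, interpret $A_r$ as $\exists r$.

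The graph of $q$ is now a tree of diameter at most 2, or of diameter 3, according to the span. It therefore has one central variable $u$, or two adjacent central variables $u,w$, such that every other variable is a leaf attached to a central one.

Let $y$ be such a leaf, with neighbour $x$. Call an ordinary $a$ *$y$-free* if $\alpha_y$ fails for $(t_a,\sigma(a,a))$. If $a$ is not $y$-free, every $f\in L(a)$ has $f(y)=x$. If it is, resetting $f(y)$ to $y$ preserves membership in $L(a)$ and in all relations $E(\rho)$. We may thus restrict attention to solutions with $f_a\in L'(a)$, where $L'(a)$ contains those $f\in L(a)$ such that, for each non-central $y$ with neighbour $x$:

- $f(y)=y$ iff $a$ is $y$-free;
- $f(x)\ne y$ if some ordinary $b$ that is not $y$-free satisfies $\rho_{xy}\subseteq\sigma(a,b)$.

The lists $L'(a)$ are FO-definable, and any choice from them satisfies the constraints arising from edges of $q$ with a non-central end. With one central variable there are no other edges. A solution then exists iff all $L'(a)$ are nonempty, which is an FO condition.

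With two central variables, introduce Boolean variables $p_a$ for "$f_a(u)=w$" and $p'_a$ for "$f_a(w)=u$". Each pair of values of $(p_a,p'_a)$ not attained in $L'(a)$ is excluded by a 2-clause. The remaining constraints are the clauses $\neg p_a\vee\neg p'_b$ for $\rho_{uw}\subseteq\sigma(a,b)$. We obtain an FO-definable instance of 2-SAT. Since 2-SAT is in NL, placements can be guessed in logarithmic space, and NL is closed under complement, the theorem follows. ∎

**Remark 1.** To handle a CQ with individuals, for instance one obtained by substituting a candidate answer, replace each occurrence of an individual $a$ by a fresh variable $y$ and add the atom $O_a(y)$. Add the hard assertion $O_a(a)$ to the ABox. This preserves entailment, because the fresh concept $O_a$ can be shrunk to $\{a\}$ in any countermodel. Theorems 3 and 4 apply whenever the resulting query meets their hypotheses. In particular, cycles through individuals do not count.

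## 5 Queries with Self-Joins

Theorem 2 fails without self-join-freeness, as Example 2 will show. For simple queries the worst case can nevertheless be determined effectively. We use CSPs, which Bienvenu et al. (2014) connected to classical ontology-mediated queries.

**Theorem 5.** *There is an algorithm that, given a simple query $q$, selects a true statement among the following.*

1. *$\mathrm{CQA}^k_c(\mathcal T,q)$ is FO-rewritable for all weighted $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ TBoxes $\mathcal T$ and all $k$.*
2. *It is in P for all such $\mathcal T$ and $k$. For some $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox and all sufficiently large $k$, it is L-hard under AC⁰ reductions, hence not in AC⁰.*
3. *It is coNP-complete for some $\text{DL-Lite}^{\mathcal H}_{\rm core}$ TBox and all sufficiently large $k$.*

For a finite relational structure $\mathcal D$, the problem $\mathrm{CSP}(\mathcal D)$ asks whether an input structure maps homomorphically to $\mathcal D$. We rely on three known facts.

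- From a connected simple acyclic $q$ one can compute a finite structure $\mathcal D$ over the names of $q$ such that $\mathcal I\not\models q$ iff $\mathcal I$ maps homomorphically to $\mathcal D$ (Nešetřil and Tardif 2000). This extends from finite to infinite $\mathcal I$ by compactness.
- $\mathrm{CSP}(\mathcal D)$ is in P or NP-complete, according to a decidable condition on $\mathcal D$ (Bulatov 2017; Zhuk 2020).
- FO-definability of $\mathrm{CSP}(\mathcal D)$ is decidable (Larose, Loten, and Tardif 2007). If it fails, the problem is L-hard under FO reductions (Larose and Tesson 2009).

Let $q$ and $\mathcal D$ be as in the first fact, with $\mathcal D$ replaced by its core. The elements of $\mathcal D$ form a palette: $U(t,\lambda)$ is the intersection of the concept names in $t$, and $E(\rho)$ is the intersection of the roles in $\rho$. Here and below, names not occurring in $q$ are ignored. Let $\mathcal D^+$ extend $\mathcal D$ by the unary relations
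$$R_{\rho,S}=\{f\mid(f,g)\in E(\rho)\text{ for some }g\in S\},$$
for all role sets $\rho$ and all nonempty sets $S$ of elements.

**Lemma 4.** *(a) $\mathrm{CSP}(\mathcal D^+)$ AC⁰-reduces to a choice problem for $q$. (b) If $\mathrm{CSP}(\mathcal D^+)$ is FO-definable, or in P, then the same holds for $\mathrm{CQA}^k_c(\mathcal T,q)$, for every weighted $\text{DL-Lite}^{\mathcal H}_{\rm horn}$ TBox $\mathcal T$ and every $k$.*

*Proof.* (a) The targets are the elements of $\mathcal D$, and the menus are all pairs $(\rho,S)$. Given an input $\mathcal X$, let $\mathcal B$ be the disjoint union of $\mathcal D$ and the restriction of $\mathcal X$ to the names of $q$. Each fact $R_{\rho,S}(a)$ becomes a demand $(a,(\rho,S))$.

Suppose that $h$ maps $\mathcal X$ to $\mathcal D^+$. For each demand $(a,(\rho,S))$, choose $g\in S$ with $(h(a),g)\in E(\rho)$. Together with the identity on $\mathcal D$, the map $h$ sends this outcome to $\mathcal D$, so the outcome avoids $q$.

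Conversely, an outcome avoiding $q$ has a homomorphism to $\mathcal D$. On the copy of the core $\mathcal D$ it is an automorphism, and composing with the inverse makes it the identity there. For each demand $(a,(\rho,S))$, it then sends $a$ into $R_{\rho,S}$. Hence it maps $\mathcal X$ to $\mathcal D^+$.

(b) Apply Lemma 3 with the palette $\mathcal D$, and fix a coherent frame and a placement. An empty list can be detected in FO, so assume that all lists are nonempty. For a role $r$, call a state $(t,g)$ *$r$-suitable* if it belongs to an element of $K$ or a profile in $P$, and $\exists s^-\in t$ for all $s\in\mathrm{cl}(r)$. Let $S_r$ be the set of colours of $r$-suitable states. We claim that
$$L(a)=U(t_a,\emptyset)\ \cap\ \bigcap_{c\in K}R_{\sigma(a,c),\{f_c\}}\ \cap\bigcap_{\exists r\in t_a}R_{\mathrm{cl}(r),S_r}.$$
The inclusion from left to right, and the nonemptiness of these $S_r$, follow from (S1) and (S2).

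Let $f$ belong to the right-hand side. Since $L(a)\ne\emptyset$, the type $t_a$ is clean and each $\sigma(a,c)$ meets the conditions on types for linking. For each $\exists r\in t_a$, choose an element of $K$ or a profile in $P$ whose state $(t,g)$ is $r$-suitable and has $(f,g)\in E(\mathrm{cl}(r))$. Let $\rho_c$ be the union of $\sigma(a,c)$ and all $\mathrm{cl}(r)$ for which $c$ was chosen. This palette satisfies $E(\rho\cup\rho')=E(\rho)\cap E(\rho')$, so the resulting profile is supported. This proves the claim.

By the claim, solutions are exactly the homomorphisms to $\mathcal D^+$ from an FO-definable structure on the ordinary individuals. Lemma 3 now gives (b). ∎

*Proof of Theorem 5.* Replace $q$ by its core, which is again simple. If it is not acyclic, Theorem 1 gives statement 3. Otherwise compute $\mathcal D^+$ for each component.

A choice problem for one component reduces to a choice problem for $q$: add disjoint copies of the other components to each instance. This is correct because no component of a core maps into the others. By Lemmas 1 and 4(a), the hardness of any one of the CSPs therefore transfers to the complement of $\mathrm{CQA}^k_c(\mathcal T,q)$, for a suitable $\mathcal T$ and all large $k$. By Lemma 4(b), FO-definability or membership in P of all of them transfers to $q$.

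Select statement 3 if one of the CSPs falls on the hard side of the dichotomy, statement 1 if all are FO-definable, and statement 2 otherwise. ∎

**Example 2.** For $m\ge2$, the path $r(x_0,x_1),\dots,r(x_{m-1},x_m)$ has span $m-2$. Here $\mathcal D=(\{1,\dots,m\},<)$, and each $R_{\rho,S}$ is an initial or final segment. An input thus gives each element a lower and an upper bound, by default $1$ and $m$. It is negative iff some $r$-walk of length $\ell\le m$ leads from an element with lower bound $i$ to one with upper bound below $i+\ell$. This is an FO condition, so statement 1 holds for every $m$.

## 6 Conclusion

We have determined how far the FO-rewritability of fixed-cost certain answers extends beyond instance queries in the core and Horn dialects of DL-Lite. With role inclusions, it extends to no query with a cyclic core. For self-join-free queries, the exact limit is acyclicity when role inclusions are absent, and acyclicity with span at most 2 when they are present. For simple queries with self-joins and TBoxes with role inclusions, the limit is decidable.

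Some cases remain open. Our lower bounds assume $k\ge3$, and more queries may be tractable for $k=1$ or $k=2$. We also lack a full classification of queries with repeated role names when role inclusions are absent, and of acyclic queries that combine self-joins with loops or parallel atoms.
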